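\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}}
\def\E{\mathbf{E}} \def\I{\mathbf{I}} \def\K{\mathbf{K}}
\def\M{\mathbf{M}} \def\N{\mathbf{N}} \def\Q{\mathbf{Q}}
\def\S{\mathbf{S}} \def\U{\mathbf{U}} \def\X{\mathbf{X}}
\def\Y{\mathbf{Y}} \def\zero{\mathbf{0}}
\def\DD{\mathcal{D}} \def\PP{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}

\begin{document}

\title{A Short Proof of the Robust Strict Saddle Property in the Eigendecomposition Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
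\maketitle

\begin{abstract}
Spectral methods compute leading eigenvectors, and these minimize a weighted trace on the Stiefel manifold. Li, Tang, and Wakin proved that wherever the gradient of this cost is small, the least eigenvalue of its Hessian is far from zero. We give a short proof of their theorem. A point with small gradient is an exact critical point for a nearby matrix, the Hessian for that matrix is diagonal, and Weyl's inequality keeps the eigenvalue gaps open. A finer version of one estimate then removes the dependence of the gradient threshold on the number of eigenvectors. We also deduce directly the correspondence between the empirical and population landscapes.
\end{abstract}

\section{Introduction}
\label{sec:intr}

\IEEEPARstart{M}{any} algorithms in signal processing and machine learning begin with a spectral method. In phase retrieval, matrix sensing, and matrix completion, for instance, the first iterate is built from the leading eigenvectors of a matrix assembled from random measurements~\cite{chi}. These eigenvectors minimize a quadratic function on the Stiefel manifold. The function formed from the measurements is an empirical risk, and its expectation is the population risk.

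General results transfer the critical point structure of a population risk to the empirical risk~\cite{mei,ltw19}. To apply them, one must control the population Hessian on the whole region where the gradient is small. For the eigendecomposition problem, this control is the main theorem of Li, Tang, and Wakin~\cite[Theorem III.3]{ltw}. Suppose that $r$ eigenvectors are sought and that $d_{\min}$ is the least gap among the $r+1$ largest eigenvalues. Their theorem says that if the gradient has norm at most $d_{\min}/(72r)$, then the least eigenvalue of the Hessian has absolute value at least $0.11d_{\min}$.

The proof in~\cite[Appendices B--D]{ltw}, the only earlier one we know, keeps the matrix fixed and compares the given point with a critical point. It matches Rayleigh quotients with eigenvalues, bounds the distance to a minimizer, compares the tangent spaces at the two points, and estimates the curvature separately near two kinds of saddle points. Here we keep the point fixed and change the matrix. In a suitable basis, deleting the off-diagonal entries of the matrix makes the given point exactly critical, and the deleted part has norm at most twice that of the gradient. The Hessian is linear in the matrix, so it changes very little. There is only one tangent space, and no eigenvector has to be located. The complete proof is Appendix~\ref{app:main}, and it improves $0.11$ to $5/12$. A small addition allows gradients as large as $d_{\min}/13$ for every $r$.

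Several ingredients come from earlier work. Trading a residual for a perturbation of the matrix is the classical backward error idea of numerical linear algebra~\cite{wilkinson,kpj}, \cite[Chapter 11]{parlett}. The link between sorting and the Hessian at an exact critical point goes back to Brockett~\cite{brockett}. The diagonal form of that Hessian and the blockwise estimate of the gradient both occur in~\cite[Appendices B and D]{ltw}, and we rederive each in a few lines. Our contribution is to join them by a backward error argument. Among related results, Gonen and Shalev-Shwartz~\cite{gonen} prove a quantitative strict saddle property for $r=1$ by expanding in the eigenbasis. Liu, Wu, and So~\cite{liu} prove a local error bound for general weights, with unspecified constants. Wang et al.~\cite{wang} classify the exact critical points for general weights and apply the classification to heteroscedastic PCA.

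Section~\ref{sec:prob} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. The proofs are in the appendices and invoke no result of~\cite{ltw}.

\textbf{Notation:}
Matrices and vectors are set in bold, and $U_{ji}$ is the $(j,i)$ entry of $\U$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\langle\A,\B\rangle=\tr(\B^\top\A)$, $[\A,\B]=\A\B-\B\A$, and $\sym(\A)=\frac12(\A+\A^\top)$. A strict saddle point is a critical point at which the Hessian has a negative eigenvalue.

\section{Problem Formulation}
\label{sec:prob}

Let $1\le r<N$, and let $\M\in\mathbb{R}^{N\times N}$ be symmetric with eigenvalues $\lambda_1>\cdots>\lambda_r>\lambda_{r+1}\ge\cdots\ge\lambda_N$. Put
\[
d_{\min}=\min_{1\le k\le r}(\lambda_k-\lambda_{k+1}),
\]
and let $\N=\diag(\mu_1,\dots,\mu_r)$ with $\mu_i=r-i+1$. The population risk is the Brockett cost
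\[
g(\X)=-\tfrac12\tr(\X^\top\M\X\N)
\]
on $\St(N,r)=\{\X\in\mathbb{R}^{N\times r}:\X^\top\X=\I_r\}$, with the metric inherited from $\mathbb{R}^{N\times r}$.

A matrix $\U$ is tangent at $\X$ when $\X^\top\U$ is skew-symmetric. On this manifold, the Riemannian gradient of a smooth function $g$ is $\nabla g-\X\sym(\X^\top\nabla g)$, and its Hessian form is $\langle\U,\nabla^2g[\U]-\U\sym(\X^\top\nabla g)\rangle$~\cite[Section 7.3]{boumal}. Substituting $\nabla g=-\M\X\N$ gives
\begin{gather}
\grad g(\X)=(\X\X^\top\!-\I_N)\M\X\N-\tfrac12\X[\X^\top\M\X,\N],
\label{eq:grad}\\
\hess g(\X)[\U,\U]=\langle\U\X^\top\M\X-\M\U,\,\U\N\rangle .
\label{eq:hess}
\end{gather}
The number $\lambda_{\min}(\hess g(\X))$ is the minimum of~\eqref{eq:hess} over tangent $\U$ with $\|\U\|_F=1$.

\section{Main Results}
\label{sec:main}

\subsection{Warm Up: The Case $r=1$}

We need just one fact from perturbation theory.

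\begin{Proposition}[{Weyl's inequality \cite[Corollary III.2.6]{bhatia}}]
\label{prop:weyl}
If $\A$ and $\B$ are real symmetric matrices of the same size, then for every $k$ their $k$-th largest eigenvalues differ by at most $\|\A-\B\|$.
\end{Proposition}

The method is easiest to see on the unit sphere, where $g(\bm{x})=-\frac12\bm{x}^\top\M\bm{x}$. Appendix~\ref{app:r1} proves the following bound, which is not needed for the general case.

\begin{Theorem}
\label{thm:r1}
Let $r=1$. Every unit vector $\bm{x}$ satisfies
\[
|\lambda_{\min}(\hess g(\bm{x}))|\ge\lambda_1-\lambda_2-2\|\grad g(\bm{x})\|_2 .
\]
\end{Theorem}

A gradient of norm at most $0.2(\lambda_1-\lambda_2)$ thus gives the lower bound $0.6(\lambda_1-\lambda_2)$, which is twice that of~\cite[Theorem III.1]{ltw}.

\subsection{The General Case $r\ge1$}

The next statement contains the main theorem of~\cite{ltw}. Its proof is in Appendix~\ref{app:main}.

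\begin{Theorem}
\label{thm:main}
Every $\X\in\St(N,r)$ satisfies
\[
|\lambda_{\min}(\hess g(\X))|\ge\tfrac12d_{\min}-(4r+2)\|\grad g(\X)\|_F .
\]
In particular, if $\|\grad g(\X)\|_F\le d_{\min}/(72r)$, then
\[
|\lambda_{\min}(\hess g(\X))|\ge\tfrac5{12}d_{\min}>0.11\,d_{\min}.
\]
\end{Theorem}

\begin{Remark}
\label{rem:crit}
The same proof classifies the critical points, as in~\cite[Theorem III.2]{ltw}. Let $\bm{v}_1,\dots,\bm{v}_N$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_N$. When the gradient vanishes, the matrix $\E$ of Appendix~\ref{app:main} is zero, so the columns of $\X$ are eigenvectors. Case 1 of the proof then consists of the points $[\pm\bm{v}_1,\dots,\pm\bm{v}_r]$, and Case 2 shows that all other critical points are strict saddle points. The former share one value of $g$, and $g$ attains its minimum, so they are the global minimizers.
\end{Remark}

The factor $r$ in Theorem~\ref{thm:main} comes from bounding every weight by $\|\N\|=r$. In Appendix~\ref{app:free} we retain the weights and obtain a stronger inequality.

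\begin{Theorem}
\label{thm:free}
Every $\X\in\St(N,r)$ satisfies
\[
|\lambda_{\min}(\hess g(\X))|\ge\tfrac12d_{\min}-5\|\grad g(\X)\|_F .
\]
In particular, the lower bound $0.11\,d_{\min}$ holds whenever $\|\grad g(\X)\|_F\le d_{\min}/13$.
\end{Theorem}

\begin{Remark}
This threshold has the right order for every $\M$. Choose $k\le r$ with $\lambda_k-\lambda_{k+1}=d_{\min}$, rotate $\bm{v}_k,\bm{v}_{k+1}$ in their plane by an angle $\theta$, and let $\X_\theta$ consist of the first $r$ vectors of the rotated eigenbasis. By~\eqref{eq:grad}, $\|\grad g(\X_\theta)\|_F\le\frac12d_{\min}|\sin2\theta|$. The least Hessian eigenvalue is positive at $\theta=0$ and negative at $\theta=\pi/2$, so it vanishes in between. Hence no threshold of $d_{\min}/2$ or more is possible.
\end{Remark}

\subsection{Correspondence between the Empirical and Population Landscapes}

Given an estimate $\Y$ of $\M$, the empirical risk is $f(\X)=-\frac12\tr(\X^\top\Y\X\N)$. Replacing $\Y$ by $\sym(\Y)$ leaves $f$ unchanged, so we take $\Y$ symmetric. In~\cite{ltw}, the critical points of $f$ and $g$ are matched by combining the main theorem with the general theory of~\cite{ltw19}. Appendix~\ref{app:corr} gives a direct derivation.

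\begin{Corollary}
\label{cor:corr}
Let $0<\epsilon\le d_{\min}/13$ and $\eta=0.11\,d_{\min}$. Suppose that for all $\X\in\St(N,r)$,
\begin{align*}
\|\grad f(\X)-\grad g(\X)\|_F&\le\epsilon/2,\\
\|\hess f(\X)-\hess g(\X)\|&\le\eta/2 .
\end{align*}
Then each connected component $\DD$ of the set $\{\X:\|\grad g(\X)\|_F\le\epsilon\}$ is of one of two kinds:
\begin{itemize}
\item All critical points of $f$ and of $g$ in $\DD$ are strict saddle points.
\item Each of $f$ and $g$ has exactly one critical point in $\DD$. Both are local minimizers, and their Riemannian distance is at most $\epsilon/(2\eta)$.
\end{itemize}
\end{Corollary}

This implies the three conclusions of~\cite[Corollary III.1]{ltw}. The distance bound there is $2\sigma\epsilon/\eta$, where $\sigma\ge1$ bounds the differential of the exponential map.

\section{Conclusion}
\label{sec:conc}

The landscape of the eigendecomposition problem near its critical points can be read off from the Hessian at an exact critical point of a neighboring problem. This reduces the theorem of Li, Tang, and Wakin to Weyl's inequality and the question of whether a list of numbers is sorted. It also leads to a gradient threshold that is independent of $r$ and optimal up to a constant factor. We have not determined the best constant.

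\appendices

\section{Proof of Theorem~\ref{thm:r1}}
\label{app:r1}

Complete $\bm{x}$ to an orthonormal basis that diagonalizes the compression of $\M$ to $\bm{x}^\perp$. In this basis,
\[
\M=\diag(a_1,\dots,a_N)+\begin{bmatrix}0&\bm{c}^\top\\ \bm{c}&\zero\end{bmatrix}.
\]
The second matrix has spectral norm $\|\bm{c}\|_2$, which equals $\|\grad g(\bm{x})\|_2$ by~\eqref{eq:grad}. By~\eqref{eq:hess}, the least Hessian eigenvalue is $a_1-\max_{j\ge2}a_j$. One of the two terms is the largest entry of the list $a_1,\dots,a_N$, and the other is at most its second largest entry. By Proposition~\ref{prop:weyl}, they differ by at least $\lambda_1-\lambda_2-2\|\bm{c}\|_2$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $\X$, and put $\gamma=\|\grad g(\X)\|_F$ and $\delta=d_{\min}-4\gamma$. We may assume $\delta>0$, since otherwise the asserted bound is trivial.

Choose an orthogonal matrix $\Q=[\X~\X_\perp]$ with $\X_\perp^\top\M\X_\perp$ diagonal. Replacing $\M,\X,\U$ by $\Q^\top\M\Q,\Q^\top\X,\Q^\top\U$ preserves the eigenvalues of $\M$, the number $\gamma$, and the form~\eqref{eq:hess}. We may therefore assume
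\begin{equation}
\X=\begin{bmatrix}\I_r\\ \zero\end{bmatrix},\quad
\M=\D+\E,\quad
\E=\begin{bmatrix}\E_1&\E_2^\top\\ \E_2&\zero\end{bmatrix},
\label{eq:basis}
\end{equation}
where $\D=\diag(a_1,\dots,a_N)$ and $\E_1\in\mathbb{R}^{r\times r}$ has zero diagonal. From now on $\U$ is a tangent vector of unit norm, so its top $r\times r$ block is skew-symmetric. Set $\mu_j=0$ for $j>r$, and let
\[
\PP=\{(i,j):1\le i\le r,\ i<j\le N\}.
\]
Then $\mu_i-\mu_j\ge1$ on $\PP$, and $\sum_{\PP}U_{ji}^2\ge\frac12$.

\subsection{The Gradient}

By~\eqref{eq:grad}, the two blocks of $-\grad g(\X)$ are $\frac12[\E_1,\N]$ and $\E_2\N$. The entries of $[\E_1,\N]$ are $(\mu_i-\mu_j)E_{ji}$, so
\begin{equation}
\|\E\|_F^2\le\|\E_1\|_F^2+4\|\E_2\|_F^2\le4\gamma^2 .
\label{eq:E}
\end{equation}
Let $b_1\ge\cdots\ge b_N$ be the numbers $a_1,\dots,a_N$ in sorted order. Proposition~\ref{prop:weyl} gives $|b_k-\lambda_k|\le2\gamma$, and hence
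\begin{equation}
b_k-b_{k+1}\ge\delta\qquad(1\le k\le r).
\label{eq:gap}
\end{equation}

\subsection{The Hessian}

The form~\eqref{eq:hess} is linear in $\M$, so it splits as $H_{\D}(\U)+H_{\E}(\U)$. Since $\|\N\|=r$ and $\|\E\|\le2\gamma$,
\begin{equation}
|H_{\E}(\U)|=|\langle\U\E_1-\E\U,\U\N\rangle|\le4r\gamma .
\label{eq:HE}
\end{equation}
Since $U_{ij}^2=U_{ji}^2$ for $i,j\le r$,
\begin{equation}
\begin{aligned}
H_{\D}(\U)&=\sum_{i=1}^r\sum_{j=1}^N\mu_i(a_i-a_j)U_{ji}^2\\
&=\sum_{(i,j)\in\PP}(\mu_i-\mu_j)(a_i-a_j)U_{ji}^2 .
\end{aligned}
\label{eq:HD}
\end{equation}

\textbf{Case 1:} $a_i=b_i$ for all $i\le r$. For $(i,j)\in\PP$ we have $a_j\le b_{i+1}$, so $a_i-a_j\ge\delta$ by~\eqref{eq:gap}. Thus $H_{\D}(\U)\ge\delta/2$ for every $\U$.

\textbf{Case 2:} $a_i\ne b_i$ for some $i\le r$. Take the least such $i$. Then $a_i,\dots,a_N$ is a rearrangement of $b_i,\dots,b_N$, so $a_i\le b_{i+1}$ and $a_j=b_i$ for some $j>i$. By~\eqref{eq:gap}, $a_i-a_j\le-\delta$. A unit tangent vector whose only nonzero entry below the diagonal is $U_{ji}$ therefore has $H_{\D}(\U)\le-\delta/2$.

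\subsection{Summary}

In both cases $|\min_{\U}H_{\D}(\U)|\ge\delta/2$. By~\eqref{eq:HE},
\[
|\lambda_{\min}(\hess g(\X))|\ge\tfrac12\delta-4r\gamma=\tfrac12d_{\min}-(4r+2)\gamma .
\]
If $\gamma\le d_{\min}/(72r)$, then $(4r+2)\gamma\le6r\gamma\le d_{\min}/12$, which gives the second assertion. \qed

\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}

We keep the setting of Appendix~\ref{app:main} and sharpen~\eqref{eq:HE}. The asserted bound equals $\delta/2-3\gamma$, which we may assume is positive. Let $\S$ be the skew-symmetric top block of $\U$ and $\K$ its bottom block. Define $z\ge0$ by
\[
z^2=\|[\S,\N]\|_F^2+\|\K\N\|_F^2=\sum_{i=1}^r\sum_{j=1}^N(\mu_i-\mu_j)^2U_{ji}^2 .
\]
Skew-symmetry of $\S$ gives $1\le z^2\le2\sum_{\PP}(\mu_i-\mu_j)^2U_{ji}^2$.

Using the identities $\langle\E_1\S,\S\N\rangle=\langle\S\E_1,\N\S\rangle$ and $\langle\E_2^\top\K,\S\N\rangle=\langle\E_2\S,\K\N\rangle$, we find
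\begin{align*}
H_{\E}(\U)
&=\langle\S\E_1-\E_1\S-\E_2^\top\K,\S\N\rangle\\
&\qquad+\langle\K\E_1-\E_2\S,\K\N\rangle\\
&=\langle\S\E_1,[\S,\N]\rangle+\langle\K\E_1,\K\N\rangle\\
&\qquad-2\langle\E_2\S,\K\N\rangle .
\end{align*}
The Cauchy--Schwarz inequality and~\eqref{eq:E} now give
\[
|H_{\E}(\U)|\le(\|\E_1\|_F+2\|\E_2\|_F)\,z\le2\sqrt2\,\gamma z\le3\gamma z .
\]

In Case 1, adding up the gaps~\eqref{eq:gap} yields
\[
a_i-a_j\ge b_i-b_{\min(j,r+1)}\ge(\mu_i-\mu_j)\delta\quad\text{on }\PP .
\]
Hence $H_{\D}(\U)\ge\delta z^2/2\ge\delta z/2$, and the Hessian form is at least $(\delta/2-3\gamma)z$ for every $\U$.

In Case 2, the vector chosen in Appendix~\ref{app:main} has $z=\mu_i-\mu_j$, and~\eqref{eq:HD} gives $H_{\D}(\U)\le-\delta z/2$. The Hessian form at this vector is therefore at most $-(\delta/2-3\gamma)z$.

Since $z\ge1$, the first assertion follows in both cases. The second follows from $\frac12-\frac5{13}=\frac3{26}>0.11$. \qed

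\section{Proof of Corollary~\ref{cor:corr}}
\label{app:corr}

The set $\DD$ is compact and connected. By Theorem~\ref{thm:free} and continuity, $\lambda_{\min}(\hess g)$ is either at most $-\eta$ throughout $\DD$ or at least $\eta$ throughout $\DD$. (Theorem~\ref{thm:main} suffices when $\epsilon\le d_{\min}/(72r)$.) In the first situation $\lambda_{\min}(\hess f)\le-\eta/2$ on $\DD$, so $\DD$ is of the first kind. Assume the second. For $h\in\{g,f\}$ we then have $\lambda_{\min}(\hess h)\ge\kappa_h$ on $\DD$, with $\kappa_g=\eta$ and $\kappa_f=\eta/2$. In particular, every critical point of $h$ in $\DD$ is a local minimizer.

\subsection{Existence}

Along the flow $\dot\X=-\grad h(\X)$,
\begin{equation}
\tfrac{d}{dt}\|\grad h\|_F^2=-2\hess h\,[\grad h,\grad h].
\label{eq:flow}
\end{equation}
Start the flow of $g$ at any $\X_0\in\DD$. The Hessian is positive definite on a neighborhood of $\DD$, so $\|\grad g\|_F$ cannot increase there, and the path never leaves $\DD$. By~\eqref{eq:flow}, its speed at time $t$ is at most $e^{-\kappa_gt}\|\grad g(\X_0)\|_F$. It therefore converges to a critical point $\X^\star\in\DD$ of $g$, and its length is at most
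\begin{equation}
\|\grad g(\X_0)\|_F/\eta\le\epsilon/\eta<1 .
\label{eq:length}
\end{equation}

Next start the flow of $f$ at $\X^\star$, where $\|\grad f\|_F\le\epsilon/2$. As long as this inequality persists we have $\|\grad g\|_F\le\epsilon$. The same argument, with rate $\kappa_f$, keeps the path in $\DD$ and produces a critical point $\widehat\X\in\DD$ of $f$.

\subsection{Uniqueness and Distance}

Formulas~\eqref{eq:basis}, \eqref{eq:E}, and~\eqref{eq:HD} use no eigenvalue gap, so they apply to $\Y$ as well as to $\M$. At a critical point of $h$ with positive definite Hessian, they give $\E=\zero$ and $a_i>a_j$ on $\PP$. The $r$ largest eigenvalues of the matrix defining $h$ are then simple, and the columns of the point are their eigenvectors, in order. Any two such points differ by column signs, so they are at Frobenius distance at least $2$.

By~\eqref{eq:length}, $\DD$ is covered by the closed Frobenius balls of radius $\epsilon/\eta<1$ about these points of $g$. The balls are disjoint and finite in number, so the connected set $\DD$ lies in one of them and has diameter less than $2$. Consequently $\X^\star$ and $\widehat\X$ are the only critical points of $g$ and $f$ in $\DD$. Finally, $\|\grad g(\widehat\X)\|_F\le\epsilon/2$, so~\eqref{eq:length} with $\X_0=\widehat\X$ gives a path from $\widehat\X$ to $\X^\star$ of length at most $\epsilon/(2\eta)$. \qed

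\end{document}
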